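# Doubly Exponential Worst-Case Complexity of the Multilevel Trust Region Algorithm for Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Alexandrov's multilevel algorithm globalizes Brent's method for a system of equations partitioned into $M$ blocks. It uses one trust region radius for all blocks and a merit function with nested, nondecreasing penalty parameters. We show that, for fixed algorithm parameters, a fixed tolerance, and sufficiently large fixed boundedness and regularity constants, its worst-case number of iterations $N(M)$ satisfies
$$\log\log N(M)=M\log\tfrac32+O(\log M).$$

The lower bound comes from an explicit system with a single nonlinear equation. Its condition number, Lipschitz constant and initial residual are bounded independently of $M$, and the initial residual is a large constant multiple of the maximal radius. For Levenberg-Marquardt or truncated Brent substeps, the bound holds under every rule for choosing the common radius and every rule for choosing nondecreasing penalty parameters $\rho_k\ge1$, as long as the steps pass the usual ratio test. It carries over to the multilevel algorithm for equality constrained optimization. If the nonlinear equation is moved from first place to last, the same system is solved in $O(M)$ iterations.

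# Chapter 1. Preliminaries

This study concerns the cost of a block method for

**Problem NLEQ:** given $F:\mathbb R^n\to\mathbb R^n$, with components partitioned into blocks $F_1,\dots,F_M$, find $x^*$ with $F(x^*)=0$.

## 1.1 General Introduction

The multilevel algorithm of Alexandrov [1] visits the blocks in order. The substep for one block preserves the linearizations of the earlier blocks, but it may increase the residuals of the later ones. The merit function therefore weights each block more heavily than its successor, by a factor $\rho_k$ that is raised when necessary.

The convergence proof in [1] bounds $\rho_1$, uses that bound to bound $\rho_2$, and continues in this way. We ask how much of this compounding really occurs. The answer is that each new block can raise the product of the penalty parameters to the power $3/2$, and essentially no further. Our results are as follows.

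1. **Lower bound (Theorem 3.1).** For $M\ge10$ we give $M$ scalar equations with $\|J\|,\|J^{-1}\|\le60$, a 1-Lipschitz Jacobian $J$, and initial residual 1. Let $\eta$ be the acceptance threshold, and let the common radius be at most $\Delta\le2^{-24}\eta^2$. With either substep proposed in [1], more than $\Delta^{-(3/2)^{M-14}}$ accepted steps are needed to bring all residuals below $1/2$. This holds for all nondecreasing penalty parameters $\rho_k\ge1$, even if they and the radii are chosen with full knowledge of $F$.

2. **Upper bound (Theorem 4.2).** Under boundedness and regularity assumptions of the kind made in [1], the algorithm reaches $\|F\|\le\epsilon$ within $\exp\big(O(M^2(3/2)^M)\big)+\log_2\log_2(1/\epsilon)$ trials. Hence the base $3/2$ is exact.

3. **Order of the equations (Corollary 4.3).** On the system of item 1, moving one equation reduces the count from doubly exponential to linear in $M$.

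Chapter 2 constructs the system. Chapter 3 proves the lower bound. Chapter 4 proves the upper bound and the corollaries. Chapter 5 lists what remains open.

## 1.2 Historical Background

The local methods are due to Brown [4] and Brent [3]. Their trust region globalization was introduced in [1]; see also Alexandrov and Dennis [2]. Its penalty update extends that of El-Alem [7], and its analysis extends that of Dennis, El-Alem and Maciel [6]. The theory in [1] is qualitative. The experiments there show rapid penalty growth in the runs that failed, and strong sensitivity to the order of the equations [1, §§5.3, 5.5].

Worst-case analysis of trust region, penalty and Gauss-Newton methods is now well developed; see Cartis, Gould and Toint [5] and, for recent results, [8], [11]. That literature is mainly concerned with dependence on the tolerance. We know of no published iteration bound, upper or lower, for the nested scheme of [1].

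It is well known that a large quadratic penalty forces short steps along a curved constraint. An illustration is given in [10], and the related rejection of good steps is the effect of Maratos [9]. Our lower bound shows that these short steps in turn force the next penalty parameter up, and that this feedback can repeat at every block of a well-conditioned system.

Our upper bound uses two devices from [1], [6], [7]. One is to bound the product of a newly raised penalty parameter and the radius. The other is to examine the rejected trials that precede the increase. The induction over blocks is that of [1, Lemma 4.11]. Dividing a merit function by its largest weight to make it monotone is also standard.

## 1.3 Theoretical Background

Norms are Euclidean, and $J_k$ is the Jacobian of $F_k$. For penalty parameters $\rho_1,\dots,\rho_{M-1}\ge1$, put
$$R_1=1,\qquad R_{k+1}=\rho_kR_k,\qquad \Phi(x;\rho)=\sum_{k=1}^M\frac{\|F_k(x)\|^2}{R_k}.$$
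The merit function of [1] is $R_M\Phi$, and the factor $R_M$ cancels in the ratio test. Raising a penalty parameter never increases $\Phi$.

We restate Algorithms 2.2–2.4 of [1]. The parameters are $0<\eta_1<\eta_2<1$, $0<\alpha_1<1<\alpha_2$, $\beta\in(0,1)$ and $0<\delta_{\min}\le\delta_{\max}$. Initially $\delta\in[\delta_{\min},\delta_{\max}]$ and all $\rho_k=1$.

**Algorithm 1.1** One Trial at $x$ with Radius $\delta$

1. *Sweep.* Put $y_0=x$ and $\mathcal N_0=\mathbb R^n$. For $k=1,\dots,M$:
   - Let the Brent step $s_k^B$ be the shortest $s\in\mathcal N_{k-1}$ with $F_k(y_{k-1})+J_k(y_{k-1})s=0$.
   - If $\|s_k^B\|\le\delta$, take $s_k=s_k^B$. Otherwise take $s_k\in\mathcal N_{k-1}$, $\|s_k\|\le\delta$, giving a fraction of Cauchy decrease for the squared norm of this linearization.
   - Put $y_k=y_{k-1}+s_k$ and $\mathcal N_k=\mathcal N_{k-1}\cap\ker J_k(y_{k-1})$.

   Put $x_+=y_M$ and $D_k=\|F_k(x)\|^2-\|F_k(y_{k-1})+J_k(y_{k-1})s_k\|^2$.

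2. *Penalty update.* Put $\pi_1=D_1$. For $k=1,\dots,M-1$:
   - If $D_{k+1}+\rho_k\pi_k/2<0$, replace $\rho_k$ by $\beta-2D_{k+1}/\pi_k$.
   - Put $\pi_{k+1}=D_{k+1}+\rho_k\pi_k$.

3. *Ratio test.* Put
$$\mathrm{ared}=\Phi(x;\rho)-\Phi(x_+;\rho),\qquad \mathrm{pred}=\sum_k D_k/R_k=\pi_M/R_M .$$
   - If $\mathrm{ared}/\mathrm{pred}<\eta_1$, reject $x_+$ and replace $\delta$ by $\alpha_1\delta$.
   - Otherwise accept $x_+$, multiply $\delta$ by $\alpha_2$ if the ratio is at least $\eta_2$, and project $\delta$ onto $[\delta_{\min},\delta_{\max}]$.

When the Brent step is too long, [1] proposes either the truncated step $\delta s_k^B/\|s_k^B\|$ or the Levenberg-Marquardt step, which solves the subproblem exactly. We call these the *standard substeps*. They coincide when the block is a single equation.

# Chapter 2. A System with a Traveling Residual

## 2.1 The Statement of the System

Let $M\ge10$ and $I=\{2,\dots,M-1\}$. Write $x=(\xi,z,t)\in\mathbb R\times\mathbb R^I\times\mathbb R$. Let $S$ be the shift on $\mathbb R^I$, so that $Se_k=e_{k+1}$ for $k<M-1$ and $Se_{M-1}=0$. Put
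$$A=\exp(-2S-S^2),\qquad g(t)=1-\cos t .$$
The matrix $A$ is unit lower triangular. Each block is one equation:
$$
F_1=\xi-g(t),\qquad F_k=(Az)_k\quad(k\in I),\qquad F_M=t-\sum_{k\in I}2^{-k}(Az)_k. \tag{2.1}
$$
The only root is $0$. The first lemma shows that the system is uniformly well conditioned.

**Lemma 2.1** The Jacobian $J$ of (2.1) is 1-Lipschitz, and $\|J(x)\|,\|J(x)^{-1}\|\le60$ for all $x$.

**Proof:** The only nonconstant entry of $J$ is $-\sin t$. Let $b\in\mathbb R^M$ have entries $2^{-k}$ for $k\in I$ and $0$ otherwise, so that $\|b\|<0.3$. Then
$$J=(\mathrm{Id}-e_Mb^T)(\mathrm{Id}-\sin t\;e_1e_M^T)\,\mathrm{diag}(1,A,1).$$
The three factors, and their inverses, have norms at most $1.3$, $2$ and $e^3$ respectively. □

## 2.2 The Behavior of the Sweep

For $\tau\ge2$ define
$$r_k(\tau)=\max\{0,1-|\tau-k|\}\quad(k\in I),\qquad z(\tau)=A^{-1}r(\tau),\qquad t(\tau)=\sum_{k\in I}2^{-k}r_k(\tau).$$
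For $w\ge0$ put
$$X(\tau,w)=\big(g(t(\tau))-w,\;z(\tau),\;t(\tau)\big),\qquad\text{so that}\qquad F(X(\tau,w))=(-w,\;r(\tau),\;0).$$
The starting point is $x_0=X(2,0)$, where $\|F\|=1$.

For $j\in I$ we call the interval $[j,j+1]$ *stage $j$*. During stage $j\le M-2$, a unit residual passes from equation $j$ to equation $j+1$. We have $r(\tau)=0$ for $\tau\ge M$, and
$$\max_k r_k(\tau)\ge\tfrac12\qquad\text{for }2\le\tau\le M-\tfrac12. \tag{2.2}$$

The next lemma gives the speeds along this path.

**Lemma 2.2** Each $z_k(\tau)$ is 1-Lipschitz and has slope $-1$ on $[k-2,k+1]\cap[2,\infty)$. The function $t(\tau)$ is nonincreasing with values in $[0,1/4]$, and $2^{-j-1}\le|t'|\le1/8$ inside stage $j$.

**Proof:** Write $\exp(2\zeta+\zeta^2)=\sum p_i\zeta^i$, with $p_i=0$ for $i<0$. Then $(A^{-1})_{kl}=p_{k-l}$, so inside stage $j$
$$z_k'=p_{k-j-1}-p_{k-j}.$$
The recurrence $(i+1)p_{i+1}=2p_i+2p_{i-1}$ gives
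$$p_0,\dots,p_8=1,\ 2,\ 3,\ \tfrac{10}3,\ \tfrac{19}6,\ \tfrac{13}5,\ \tfrac{173}{90},\ \tfrac{407}{315},\ \tfrac{45}{56},$$
and then $0<p_i<1$ for all $i\ge8$. Hence $|p_{i-1}-p_i|\le1$ for all $i$, and $p_{i-1}-p_i=-1$ for $i=0,1,2$. This proves the claims on $z_k$.

Finally, $t(2)=1/4$, $t'=-2^{-j-1}$ inside stage $j\le M-2$, and $t'=-2^{-(M-1)}$ inside stage $M-1$. □

The sweep follows this path exactly, whatever radius is used.

**Lemma 2.3** Let $x=X(\tau,w)$ and $0<\delta\le1$. The sweep with standard substeps gives $x_+=X(\tau+\delta,w_+)$ with $w_+=\ell+\omega$, where:

1. $0\le\ell\le\max\{0,w-\delta\}$ and $0\le\omega\le\delta^2$.
2. $D_1=w^2-\ell^2\ge w\min\{w,\delta\}$, and $D_k=F_k(x)^2-F_k(x_+)^2$ for $k\ge2$.
3. If $j\le\tau<j+1$ and $\tau+\delta\le M$, then $\omega\ge\gamma_j\delta^2$, where $\gamma_j=4^{-j-3}$.

**Proof:** Write $t=t(\tau)$ and $t_+=t(\tau+\delta)$.

*The first equation.* The substep $s_1$ is a multiple of $\nabla F_1=(1,0,-g'(t))$. It leaves the linearized value $-\ell$, where $\ell=\max\{0,w-\delta\|\nabla F_1\|\}$. It does not change $z$. Since $|g'(t)|\le1/4$, it changes the last coordinate by at most $\delta/4$. The space $\mathcal N_1$ is spanned by the $z$-directions and $d=(g'(t),0,1)$.

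*The equations $k\in I$.* Suppose that the coordinates $z_l$ with $l<k$ have been moved to $z_l(\tau+\delta)$. Since $A$ is unit lower triangular, $\mathcal N_{k-1}$ is spanned by $d,e_k,\dots,e_{M-1}$, and the projection of $\nabla F_k$ onto it is $e_k$. Put $\chi=z_k(\tau+\delta)-z_k(\tau)$. Then $F_k(y_{k-1})=r_k(\tau+\delta)-\chi$, so
$$s_k^B=(\chi-r_k(\tau+\delta))\,e_k.$$

- If $r_k(\tau+\delta)=0$, then $s_k=\chi e_k$, because $|\chi|\le\delta$.
- If $r_k(\tau+\delta)>0$, then $[\tau,\tau+\delta]\subset[k-2,k+1]$, so $\chi=-\delta$ by Lemma 2.2. Truncation again gives $s_k=\chi e_k$.

By induction, $z$ is moved to $z(\tau+\delta)$.

*The last equation.* We have $\mathcal N_{M-1}=\mathbb Rd$ and $|F_M(y_{M-1})|\le\delta/4+\delta/8$. The Brent step $-F_M(y_{M-1})d$ is therefore shorter than $\delta$. It is taken, and it moves the last coordinate to $t_+$.

For each $k$, the substeps after $s_k$ lie in $\ker J_k(y_{k-1})$. So the models of the linear equations are exact, and $F_1(x_+)=-\ell-\omega$ with
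$$\omega=g(t_+)-g(t)-g'(t)(t_+-t).$$
Since $1/2\le g''\le1$ on $[0,1/4]$, we have $(t_+-t)^2/4\le\omega\le(t_+-t)^2/2$. By Lemma 2.2, $|t_+-t|\le\delta/8$ always, and $|t_+-t|\ge2^{-j-2}\delta$ under the hypothesis of part 3. The bound on $D_1$ follows from the bound on $\ell$. □

# Chapter 3. Lower Bound Theory

## 3.1 Basic Ingredients of the Lower Bound

We first describe the mechanism informally, ignoring constants.

Let $u$ be the residual left in equation $j$ during stage $j$. A step of radius $\delta$ gains about $u\delta/R_j$ in equation $j$ and loses about $\delta/R_{j+1}$ in equation $j+1$. So the run can pass through small values of $u$ only if $R_{j+1}\gtrsim R_j/u$.

The run could avoid small values of $u$ by stepping over them. But the curvature of $F_1$ causes a model error of order $\delta^4$, and the ratio test then excludes steps $\delta\approx u$ until $u\approx R_j^{-1/2}$. Together these facts give $R_{j+1}\gtrsim R_j^{3/2}$.

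The proof must also exclude long steps paid for by a decrease of $F_1^2$. For this purpose we maintain a bound on $|F_1|$ proportional to $u$.

## 3.2 Assumptions

Fix $\eta\in(0,1)$ and $0<\Delta\le2^{-24}\eta^2$.

**Definition 3.1** A *monotone run* is a sequence $x_0=X(2,0),x_1,\dots,x_N$ for (2.1), with radii $\delta_i$ and penalty vectors $\rho^i$ for $0\le i<N$, such that:

- $x_{i+1}$ results from the sweep at $x_i$ with standard substeps and radius $\delta_i\in(0,\Delta]$;
- $1\le\rho_k^0\le\rho_k^1\le\cdots$ for every $k$;
- $\mathrm{ared}_i\ge\eta\,\mathrm{pred}_i>0$, both computed with $\rho^i$.

No rule for choosing $\delta_i$ or $\rho^i$ is assumed.

Throughout this chapter we fix a monotone run with $\max_k|F_k(x_N)|<1/2$. By Lemma 2.3, $x_i=X(\tau_i,w_i)$ with $\tau_{i+1}=\tau_i+\delta_i$. By (2.2), $\tau_N>M-1/2$.

Write $R_k^i$ for the products formed from $\rho^i$, and put $\Phi_i=\Phi(x_i;\rho^i)$ for $i<N$. The sequence $\Phi_i$ is nonincreasing, and $w_{i+1}^2\le\Phi(x_{i+1};\rho^i)\le\Phi_i$.

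For $3\le j\le M-1$, let $\phi_j$ be the value of $\Phi_i$ at the last $i$ with $\tau_i\le j$. Thus $\Phi_i\ge\phi_j$ when $\tau_i\le j$, and $\Phi_i\le\phi_j$ when $\tau_i\ge j$.

When a stage $j\le M-2$ is fixed, we write $u_i=j+1-\tau_i$ and $v_i=1-u_i$. For $\tau_i$ in that stage,
$$\Phi_i=w_i^2+\frac{u_i^2}{R_j^i}+\frac{v_i^2}{R_{j+1}^i}.$$

## 3.3 Technical Lemmas

The following lemma shows that progress late in a stage requires a large $R_{j+1}$.

**Lemma 3.1** Let $2\le j\le M-2$ and $j+\frac12\le\tau_a<\tau_b\le j+1$. Then
$$\max\Big\{\Phi_b,\ \frac1{R_{j+1}^b}\Big\}\le\frac{w_a^2+u_a^2/R_j^a}{u_a-u_b}.$$

**Proof:** For $a\le i<b$, monotonicity of the penalty parameters gives
$$0<\mathrm{ared}_i\le w_i^2-w_{i+1}^2+\frac{u_i^2-u_{i+1}^2}{R_j^a}-\frac{v_{i+1}^2-v_i^2}{R_{j+1}^b}.$$
Summing over $i$,
$$w_b^2+\frac{u_b^2}{R_j^a}+\frac{v_b^2-v_a^2}{R_{j+1}^b}\le w_a^2+\frac{u_a^2}{R_j^a}.$$
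Since $v_a\ge1/2$, we have $v_b^2-v_a^2\ge u_a-u_b$. Also $u_a-u_b\le1$. So the left side is at least
$$(u_a-u_b)\Big(w_b^2+\frac{u_b^2}{R_j^b}+\frac1{R_{j+1}^b}\Big),$$
and both bounds follow. □

In the first stage, the cap on the radius alone makes the merit function small.

**Lemma 3.2** We have $w_i\le\Delta^2$ for all $i$, and $\phi_3\le10\Delta$.

**Proof:** By Lemma 2.3,
$$w_{i+1}\le\max\{0,w_i-\delta_i\}+\delta_i^2\le\max\{w_i,\Delta^2\}.$$
Since $w_0=0$, the first claim follows.

In stage 2, let $a$ be the first index with $u_a\le3\Delta$, and $b$ the first with $u_b\le\Delta$. Then $u_a>2\Delta$ and $u_b>0$. Lemma 3.1 gives $\phi_3\le\Phi_b\le(\Delta^4+9\Delta^2)/\Delta\le10\Delta$. □

## 3.4 The Growth of the Penalty Parameters

The next lemma is the source of the exponent $3/2$.

**Lemma 3.3** Let $3\le j\le M-2$ and $\phi_j\le\eta^2/64$. Then
$$\phi_{j+1}\le\min\Big\{\frac{2^8\Delta}{\eta}\,\phi_j,\ \ \frac{2^{19}4^j}{\eta^2}\,\phi_j^{3/2}\Big\}.$$

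**Proof:** Put
$$\psi=2\phi_j,\qquad\lambda=\frac\eta8,\qquad U=\min\Big\{\frac\Delta\lambda,\ \frac{\sqrt{6\psi}}{\gamma_j\lambda^2}\Big\}.$$
Let $i_0$ be the first index with $\tau_{i_0}\ge j$. Then $u_{i_0}\ge3/4$ and $\Phi_{i_0}\le\phi_j$. Consequently
$$w_{i_0}^2\le\psi u_{i_0}^2,\qquad 1/R_j^i\le\psi\quad\text{for all }i\ge i_0 .$$

Call $i\ge i_0$ *good* if
$$w_a^2\le\psi u_a^2\quad(i_0\le a\le i)\qquad\text{and}\qquad\delta_a\le\lambda u_a\quad(i_0\le a<i).$$
The index $i_0$ is good. A good index has $u_i>0$, so it lies in stage $j$.

**Step 1:** *If $i$ is good, then $\max\{\Phi_i,1/R^i_{j+1}\}\le16\psi u_i$.*

Both quantities are at most $\psi$, which settles the case $u_i\ge1/8$. If $u_i<1/8$, let $a\ge i_0$ be the first index with $u_a\le4u_i$. Then $u_a<1/2$ and $i_0<a\le i$. Moreover $u_a\ge(1-\lambda)u_{a-1}>2u_i$. Lemma 3.1 bounds both quantities by
$$\frac{2\psi u_a^2}{u_a/2}\le16\psi u_i .$$

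**Step 2:** *If $i$ is good and $u_i>U$, then $\delta_i\le\lambda u_i$.*

This is immediate if $U=\Delta/\lambda$. Otherwise drop the index $i$ and suppose that $\delta>\lambda u$.

The step may leave the stage. However, among the equations $k\ge2$, only $j$ and $j+1$ can have nonzero residuals at $x_i$. Their squares decrease by at most $u^2$ and $2\delta$ respectively. Since $\mathrm{ared}>0$, Lemma 2.3 and Step 1 give
$$\gamma_j^2\delta^4\le w_+^2\le w^2+\frac{u^2}{R_j}+\frac{2\delta}{R_{j+1}}\le2\psi u^2+32\psi u\delta\le\frac{6\psi\delta^2}{\lambda^2}.$$
The last inequality uses $u<\delta/\lambda$ and $\lambda\le1/8$. Hence $\delta\le\lambda U<\lambda u$, a contradiction.

**Step 3:** *If $i$ is good and $u_i>U$, then $i+1$ is good.*

By Step 2 the step stays in the stage. By Lemma 2.3, $\mathrm{ared}=w^2-w_+^2+Z$ and $\mathrm{pred}=D_1+Z$, where
$$Z=\frac{u^2-u_+^2}{R_j}-\frac{v_+^2-v^2}{R_{j+1}}\le2\psi u\delta .$$
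The ratio test therefore yields
$$w_+^2\le w^2-\eta D_1+(1-\eta)Z\le w^2-\eta D_1+2\psi u\delta. \tag{3.1}$$
We claim that
$$(\psi u^2-w^2)+\eta D_1\ge4\psi u\delta. \tag{3.2}$$
Both terms on the left are nonnegative, so it suffices that one of them be large enough.

*Case 1:* $w^2\le\psi u^2/2$. The first term suffices, because $\delta\le u/8$.

*Case 2:* $w^2>\psi u^2/2$. Then
$$\eta D_1\ge\eta\min\{\psi u^2/2,\ u\delta\sqrt{\psi/2}\}\ge4\psi u\delta,$$
because $\delta\le\eta u/8$ and $\psi\le\eta^2/32$.

Now (3.1) and (3.2) give $w_+^2\le\psi u^2-2\psi u\delta\le\psi u_+^2$. So $i+1$ is good.

The run eventually leaves stage $j$, so by Step 3 some good index has $u_i\le U$. Step 1 gives $\phi_{j+1}\le\Phi_i\le32\phi_jU$. Substituting the two values in the definition of $U$ completes the proof. □

## 3.5 The Lower Bound Theorem

**Theorem 3.1** Let $M\ge10$, $\eta\in(0,1)$ and $0<\Delta\le2^{-24}\eta^2$. Every monotone run on (2.1) with $\max_k|F_k(x_N)|<1/2$ satisfies
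$$N>\Delta^{-(3/2)^{M-14}},$$
and its final penalty parameters satisfy
$$\rho_1\cdots\rho_{M-2}\ge\Delta^{-(3/2)^{M-10}}.$$

**Proof:** By Lemma 3.2, $\phi_j\le\phi_3\le\eta^2/64$. So Lemma 3.3 applies for $3\le j\le M-2$.

Put $\theta_j=2^{46}\eta^{-4}16^j\phi_j$. Since $2^{12}/\eta\le\Delta^{-1/2}$, Lemma 3.3 gives
$$\theta_{j+1}\le\min\{\Delta^{1/2}\theta_j,\ \theta_j^{3/2}\},$$
and Lemma 3.2 gives
$$\theta_3\le2^{62}\eta^{-4}\Delta\le2^{14}\Delta^{-1}\le\Delta^{-2}.$$
Six applications of the first bound in the minimum give $\theta_9\le\Delta$. The second bound then gives
$$\theta:=\theta_{M-1}\le\Delta^{(3/2)^{M-10}} .$$

At the first iterate with $\tau_i\ge M-1$ we have $r_{M-1}\ge3/4$. Therefore $1/R_{M-1}^i\le2\phi_{M-1}\le\theta$, which is the second assertion.

A step that starts at $\tau_i\in[M-1,M-\frac12]$ satisfies
$$\gamma_{M-1}^2\delta_i^4\le w_{i+1}^2\le\phi_{M-1},$$
so $\delta_i^4\le2^{-34}\theta$. These steps advance $\tau$ by at least $1/2-\Delta\ge1/4$ in total. Hence $N>\theta^{-1/4}$. Since $(3/2)^4>4$, the first assertion follows. □

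# Chapter 4. Upper Bound Theory

We now study Algorithm 1.1, with its own updating rules, on a general system with blocks of any size. The algorithm stops if it reaches an exact root.

## 4.1 Assumptions

For a trial at $x$ with radius $\delta$, write
$$f_k=\|F_k(x)\|,\qquad a_k=\|F_k(y_{k-1})\|,\qquad m_k=\|F_k(y_{k-1})+J_k(y_{k-1})s_k\|,$$
$$\mu_k=\min\{a_k,\delta\},\qquad \nu_k=\sum_{l\le k}\mu_l,\qquad h_k=\sum_{l\le k}\|s_l\| .$$
We assume that the following hold for some $\sigma\ge2$.

**A1:** A convex set $\Omega$ contains the points $y_k$ of all trials. On $\Omega$ we have $\|F\|\le\sigma$ and $\|J_k\|\le\sigma$, and $J_k$ is $\sigma$-Lipschitz.

**A2:** In every trial, the restriction of $J_k(y_{k-1})$ to $\mathcal N_{k-1}$ has a right inverse of norm at most $\sigma$.

**A3:** In every trial, $a_k^2-m_k^2\ge a_k\mu_k/\sigma$.

Assumptions A1 and A2 are the counterparts for equations of AO1–AO5 in [1]. Assumption A3 is the form in which [1, Lemma 4.3] uses the fraction of Cauchy decrease.

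For standard substeps, A3 follows from A2. A full Brent step has $m_k=0$. A truncated one has $m_k=(1-\zeta)a_k$ with $\zeta=\delta/\|s_k^B\|\ge\delta/(\sigma a_k)$. The Levenberg-Marquardt step does at least as well.

Constants implied by $O(\cdot)$ depend only on $\sigma$ and the algorithm parameters. Put
$$c=\frac1{50\sigma^6},\qquad K=\frac{2^{M+5}M^5\sigma^6}{(1-\eta_1)\,c^{M}},$$
so that $\log K=O(M)$.

## 4.2 The Behavior of the Model

By A1 and A2,
$$|a_k-f_k|\le\sigma h_{k-1},\qquad\|s_k^B\|\le\sigma a_k,\qquad h_k\le\min\{\sigma\nu_k,\ k\delta\}. \tag{4.1}$$
Since $a_k^2-f_k^2\le2a_k(a_k-f_k)$, assumption A3 gives
$$D_k\ge a_k\big(\mu_k/\sigma-2\sigma h_{k-1}\big). \tag{4.2}$$
Since the later substeps lie in $\ker J_k(y_{k-1})$,
$$\|F_k(x_+)\|\le m_k+\sigma h_M^2/2. \tag{4.3}$$

The first lemma bounds the partial predicted reductions from below.

**Lemma 4.1** The penalty update is well defined and never decreases a parameter. After the update,
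$$\pi_{k+1}\ge\rho_k\pi_k/2,\qquad\pi_k\ge c^k\nu_k^2 .$$
In particular, $\mathrm{pred}>0$ whenever $F(x)\ne0$.

**Proof:** By A3, $\pi_1\ge\mu_1^2/\sigma$. Assume the bound for $\pi_k$.

If the update of $\rho_k$ is triggered, then $D_{k+1}<0$. By (4.2), $h_k>0$, so $\nu_k>0$ and $\pi_k>0$. The updating formula is thus defined, and it increases $\rho_k$. Whether or not the update is triggered, $\pi_{k+1}\ge\rho_k\pi_k/2$ holds afterwards.

*Case 1:* $\mu_{k+1}\ge4\sigma^3\nu_k$. By (4.1) and (4.2),
$$\pi_{k+1}\ge D_{k+1}\ge\frac{\mu_{k+1}^2}{2\sigma}\ge\frac{\nu_{k+1}^2}{8\sigma}.$$

*Case 2:* $\mu_{k+1}<4\sigma^3\nu_k$. Then $\nu_{k+1}\le5\sigma^3\nu_k$, and $\pi_{k+1}\ge\pi_k/2\ge c^{k+1}\nu_{k+1}^2$.

Finally, if $F(x)\neq0$, the first nonzero block has $a_k=f_k>0$, so $\nu_M>0$. □

The next lemma is a quantitative form of [1, Lemma 4.10]. It retains the factor $f_{k+1}$, which we need later.

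**Lemma 4.2** If $\rho_k$ is raised in a trial with radius $\delta$, its new value is at most $K(1+f_{k+1}/\delta)$.

**Proof:** We have $D_{k+1}<0$. By (4.1) and (4.2),
$$0<\mu_{k+1}<2\sigma^3\nu_k,\qquad|D_{k+1}|\le2\sigma^2a_{k+1}\nu_k .$$
By Lemma 4.1 the new value is at most $1+8\sigma^5c^{-k}a_{k+1}/\mu_{k+1}$. By (4.1), $a_{k+1}/\mu_{k+1}\le1+\sigma M+f_{k+1}/\delta$. The choice of $K$ gives the claim. □

Leading blocks with small residuals take full Brent steps.

**Lemma 4.3** Suppose that $f_1,\dots,f_k\le f$ and $(1+\sigma^2)^Mf\le\delta$. Then $m_1=\dots=m_k=0$ and $h_k\le(1+\sigma^2)^Mf$.

**Proof:** By (4.1) and induction on $l\le k$,
$$h_{l-1}+\|s_l^B\|\le(1+\sigma^2)h_{l-1}+\sigma f\le\frac{(1+\sigma^2)^l-1}{\sigma}\,f\le\delta .$$
So $s_l=s_l^B$, and $h_l$ obeys the same bound. □

Call a radius $\delta$ *separated* at $x$ if no $f_k$ lies in $[\delta/K,K\delta]$. At such a radius we can identify the cause of a rejection.

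**Lemma 4.4** Suppose that a trial with a separated radius $\delta$ is rejected, and that some $f_k$ exceeds $K\delta$. Let $l$ be the first such index. Then, with the penalty parameters of that trial,
$$f_l<KR_l\delta^3,\qquad\text{and hence}\qquad R_l\delta^2>1 .$$

**Proof:** Lemma 4.3 with $f=\delta/K$ gives $m_k=0$ for $k<l$, and $h_{l-1}\le\delta/(4\sigma^2)$. Thus $a_l\ge f_l/2\ge\delta$, and (4.2) gives $\pi_l\ge D_l\ge f_l\delta/(4\sigma)$.

By Lemma 4.1, $\pi_{k+1}/R_{k+1}\ge\pi_k/(2R_k)$ for every $k$. Hence
$$\mathrm{pred}\ge\frac{f_l\delta}{2^{M+2}\sigma R_l}.$$

For $k\ge l$ we have $m_k\le\sigma$ and $R_k\ge R_l$. So (4.3) and $h_M\le M\delta$ give
$$\mathrm{pred}-\mathrm{ared}=\sum_k\frac{\|F_k(x_+)\|^2-m_k^2}{R_k}\le\frac{\sigma^2M^3\delta^2}{R_l}+\sigma^2M^5\delta^4 .$$
Rejection means that $(1-\eta_1)\,\mathrm{pred}<\mathrm{pred}-\mathrm{ared}$. The two estimates then give $f_l<\frac K2(\delta+R_l\delta^3)$. Since $K\delta<f_l$, both conclusions follow. □

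## 4.3 The Penalty Parameters Are Bounded Above

Successive trials at one iterate have radii in the ratio $\alpha_1$. Each $f_k$ prevents at most $1+\lfloor2\log K/\log(1/\alpha_1)\rfloor$ of these radii from being separated. Put
$$q=1+M\Big(1+\Big\lfloor\frac{2\log K}{\log(1/\alpha_1)}\Big\rfloor\Big),\qquad\Gamma=\alpha_1^{-q}.$$
Then *among any $q$ consecutive trials at one iterate, at least one has a separated radius*. Also $\log\Gamma=O(M^2)$.

**Theorem 4.1** Assume A1–A3. Let $\bar R_k$ be the supremum of $R_k$ over all trials, and let $G=4\sigma K^2\Gamma^2\max\{1,1/\delta_{\min}\}$. Then
$$\bar R_{k+1}\le G\,\bar R_k^{3/2},\qquad\text{and hence}\qquad\log\bar R_M=O\big(M^2(3/2)^M\big).$$

**Proof:** Suppose that $\rho_k$ is raised to the value $\rho$ in a trial with radius $\delta$. We show that $\rho\le G\bar R_k^{1/2}$.

*Case 1:* Fewer than $q$ trials at this iterate precede the present one. Then $\delta\ge\delta_{\min}/\Gamma$, and Lemma 4.2 gives $\rho\le G$.

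*Case 2:* $f_{k+1}\le K\Gamma\delta$. Lemma 4.2 again gives $\rho\le G$.

*Case 3:* Neither of these holds. By Lemma 4.2, $\rho\le2Kf_{k+1}/\delta$. One of the preceding $q$ trials was rejected at a separated radius $\delta'\le\Gamma\delta$. Since $f_{k+1}>K\delta'$, Lemma 4.4 applies to that trial with some $l\le k+1$.

If $l\le k$, it gives $1<\bar R_k\Gamma^2\delta^2$.

If $l=k+1$, the value of $R_{k+1}$ in that trial was at most $\bar R_k\rho$. So
$$f_{k+1}<K\bar R_k\rho\,\Gamma^3\delta^3\le2K^2\Gamma^3\bar R_k\delta^2f_{k+1}.$$

Either way $1/\delta\le2K\Gamma^2\bar R_k^{1/2}$. Therefore $\rho\le2K\sigma/\delta\le G\bar R_k^{1/2}$.

This proves the recurrence, which can be written $G^2\bar R_{k+1}\le(G^2\bar R_k)^{3/2}$. Since $\bar R_1=1$ and $\log G=O(M^2)$, the bound on $\bar R_M$ follows. □

## 4.4 The Upper Bound Theorem

**Theorem 4.2** Assume A1–A3, and let $0<\epsilon\le1/2$. Algorithm 1.1 reaches an iterate with $\|F\|\le\epsilon$ after at most
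$$\exp\big(O(M^2(3/2)^M)\big)+\log_2\log_2(1/\epsilon)$$
trials, accepted or rejected.

**Proof:** Call a quantity *moderate* if it is at most $\exp(O(M^2(3/2)^M))$. The quantities $K$, $\Gamma$, $c^{-M}$ and $R=\bar R_M$ are moderate.

Let $\Psi_i$ be the value of $\Phi$ at the $i$th iterate, with the penalty parameters in force on arrival there. At that iterate put $f=\max_kf_k>0$. Then $\Psi_i\le Mf^2$ and $f^2\le\|F\|^2\le R\Psi_i$.

*The accepted radius.* Put $\delta_*=\min\{\delta_{\min},\,f/(2K),\,R^{-1/2}\}$. By Lemma 4.4, a trial with a separated radius at most $\delta_*$ is accepted. The accepted radius is therefore at least $\delta_*/\Gamma$. It is found within
$$q+1+\frac{\log(\delta_{\max}/\delta_*)}{\log(1/\alpha_1)} \tag{4.4}$$
trials. Since $f\le\sigma$, the accepted radius is at least $f$ divided by a moderate quantity.

*Linear decrease.* Take $k$ with $f_k=f$. By (4.1), either $a_k\ge f/2$ or $\sigma^2\nu_{k-1}\ge f/2$. Hence $\nu_M\ge\min\{f/(2\sigma^2),\delta\}$. For the accepted trial, Lemma 4.1 gives $\mathrm{ared}\ge\eta_1c^M\nu_M^2/R$. So there is a moderate $H$, independent of $i$, with $\mathrm{ared}\ge Mf^2/H$. Raising penalty parameters does not increase $\Phi$, so
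$$\Psi_{i+1}\le(1-1/H)\Psi_i .$$

Enlarge $H$, keeping it moderate, so that
$$H\ge RK^2/\delta_{\min}^2\qquad\text{and}\qquad H\ge M\sigma^2(1+\sigma^2)^{4M}R^2 .$$
Put $\Psi_*=(1-\eta_1)/(2H)$. Since $\Psi_0\le\sigma^2$, at most $1+H\log(\sigma^2/\Psi_*)$ iterates have $\Psi_i>\Psi_*$. At each of them $f^2>\Psi_*/M$, so (4.4) is moderate. These iterates use a moderate number of trials in all.

*Quadratic decrease.* Suppose that $\Psi_i\le\Psi_*$. Then $f\le\delta_{\min}/K$. By Lemma 4.3, the first trial has $m_k=0$ for every $k$. Hence every $D_k=f_k^2\ge0$, no parameter is raised, and $\mathrm{pred}=\Psi_i$. By (4.3) and Lemma 4.3,
$$\Phi(x_+;\rho)\le M\sigma^2(1+\sigma^2)^{4M}f^4\le H\Psi_i^2\le(1-\eta_1)\Psi_i .$$
The trial is accepted, and $H\Psi_{i+1}\le(H\Psi_i)^2$.

After $p$ such steps, $\|F\|^2\le H\Psi\le2^{-2^p}$. This is at most $\epsilon^2$ once $p\ge1+\log_2\log_2(1/\epsilon)$. □

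The last part of the proof also answers, for equations and under A1–A3, a question raised in [1, §2.2]: the merit function does accept full Brent steps near a solution.

## 4.5 Corollaries

Fix the algorithm parameters, and put
$$\Delta=\min\{\delta_{\max},\,2^{-24}\eta_1^2\},\qquad\Lambda=\delta_{\max}/\Delta\ge1 .$$
The *scaled system* is $\Lambda F(x/\Lambda)$, with $F$ from (2.1), started at $\Lambda X(2,0)$. Scaling multiplies points and radii by $\Lambda$, and both reductions by $\Lambda^2$.

**Corollary 4.1** Fix $\epsilon\in(0,1/4]$ and $\sigma\ge3000\Lambda$. Let $N(M)$ be the largest number of trials that Algorithm 1.1 needs to reach $\|F\|\le\epsilon$, over all runs with $M$ blocks that satisfy A1–A3. Then
$$\log\log N(M)=M\log\tfrac32+O(\log M).$$

**Proof:** Theorem 4.2 gives the upper estimate. For the lower one, run the algorithm with standard substeps on the scaled system. We check the assumptions.

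Before scaling, each $z$-coordinate of a point $y_k$ is a coordinate of $z(\tau)$ or of $z(\tau+\delta)$. Both vectors have norm at most $e^3$. Also $|\xi|,|t|\le1$, because $w\le\Delta^2$ as in Lemma 3.2. So all points $y_k$ lie in the ball of radius 50 about the origin, and Lemma 2.1 gives A1.

The projected gradients in the proof of Lemma 2.3 have norm at least $1/\sqrt2$. This gives A2, and hence A3.

By Lemma 4.1, the accepted steps form a monotone run with $\eta=\eta_1$ once the scaling is undone. Theorem 3.1 applies. □

**Corollary 4.2** Apply the multilevel optimization algorithm [1, Algorithm 3.2], with standard substeps and the exact objective Hessian, to
$$\text{minimize }\ \zeta^2/2\quad\text{subject to}\quad\Lambda F(x/\Lambda)=0,$$
starting at $(x,\zeta)=(\Lambda X(2,0),0)$. More than $\Delta^{-(3/2)^{M-14}}$ accepted steps are needed to bring all constraint violations below $\Lambda/2$.

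**Proof:** That algorithm follows the sweep with one objective substep in $\mathcal N_M$, and its merit function is the objective plus $\rho_MR_M\Phi$.

The constraint substeps do not move $\zeta$, and $\mathcal N_M$ is the $\zeta$-axis. The objective substep may not increase the model $\zeta^2/2$, so it is zero. The objective thus contributes nothing to either reduction, and $\rho_M$ cancels in the ratio. The accepted steps are those of Algorithm 1.1 on the scaled system, and Theorem 3.1 applies. □

**Corollary 4.3** List the equations of the scaled system in the order $F_2,\dots,F_M,F_1$. Then Algorithm 1.1, with standard substeps and initial radius $\delta_0$, finds the exact root within $\lceil(M-2)\Lambda/\delta_0\rceil$ trials.

**Proof:** Undo the scaling and consider a sweep from $X(\tau,0)$. As in Lemma 2.3, the equations $k\in I$ move $z$ to $z(\tau+\delta)$. The Brent step for $F_M$ then changes only $t$, by at most $\delta/8$. The Brent step for $F_1$ changes only $\xi$, by at most $\delta/32$. Both steps are taken.

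Since $F_1$ is linear in $\xi$, all models are exact and $x_+=X(\tau+\delta,0)$. Every trial is therefore accepted with ratio 1, and the radius never decreases. The root is reached when $\tau\ge M$. □

# Chapter 5. Conclusions

## 5.1 Open Questions

The lower bound uses a radius common to all blocks and nondecreasing penalty parameters. Individual radii and nonmonotone penalty updates are both suggested in [1] as future work, and Theorem 3.1 covers neither.

We have not optimized the constants, and we do not know whether doubly exponential behavior occurs at condition numbers arbitrarily close to one. Our two bounds on $\log N(M)$ differ by a factor $O(M^2)$. For the optimization algorithm we have proved only the lower bound.

## 5.2 Summary

Under fixed boundedness and regularity constants, the multilevel algorithm for nonlinear equations has worst-case cost $\exp\big((3/2)^{M+O(\log M)}\big)$. One nonlinear equation, placed before well-conditioned linear ones, is enough to produce this cost. With standard substeps and a common, capped radius, no choice of radii and nondecreasing penalty parameters $\rho_k\ge1$ avoids it while passing the ratio test. On this system, following the advice in [1] to place the linear equations first reduces the cost to $O(M)$.
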